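# Identifiers Do Not Replace Randomness in Memoryless Distributed Protocols for Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gan, Topcu and Low schedule $N$ fixed-rate electric vehicles (EVs) with a stochastic protocol whose equilibria have sub-optimality gap $O(N)$. They justify randomization by symmetry: identical EVs that run one deterministic rule all charge together. Unique identifiers remove that obstacle. We show that their guarantees still cannot be derandomized within their information flow pattern, which has no clock and no memory beyond the previous schedule.

The lower bounds hold for all large $N$ and need only two time slots. Every deterministic algorithm with identifiers has an instance and an initial schedule from which every iterate has gap at least $N^2/2000$ and sub-optimality ratio at least $10^{-3}$. If an algorithm is only required to converge from the empty schedule, it still has an equilibrium, possibly unreachable, with gap $\Omega(N^{4/3}/\log N)$. In the other direction, on the same two-slot instances, identifiers and one shared coin toss per iteration give convergence from every initial schedule with a vanishing ratio. From the empty schedule, a vanishing ratio can be reached on these instances without the coin.

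**Index Terms**—distributed control, lower bounds, derandomization, self-stabilization, electric vehicle charging.

## Notation

| Symbol | Meaning |
|---|---|
| $[N]$ | the set $\{1,\dots,N\}$ of EVs |
| $D$ | non-EV demand profile |
| $r_n$, $\mathcal F_n$ | charging profile of EV $n$, and its feasible set |
| $G$, $R$ | sub-optimality gap and ratio |
| $X$ | in a two-slot instance, the EVs charging in slot 2 |
| $\Delta(X)$ | distance of the size of $X$ from $N/2$ |
| $H(X)$, $K(X)$ | EVs held in the heavy slot and in the light slot |

## I. Introduction

Coordinated charging can move electric vehicle (EV) load to the hours when other demand is low. When each EV charges at a fixed rate without interruption, its only decision is when to start. EVs that respond simultaneously to one broadcast signal may then all move into the same valley and turn it into a peak.

Gan, Topcu and Low [1], [2] avoid this with their Distributed Stochastic Charging (DSC) algorithm. It converges almost surely, and the proof covers every feasible initial schedule [1, Appendix E]. For bounded charging rates and lengths, each of its equilibria has sub-optimality gap $O(N)$ [1, Theorem 4]. Their reason for randomizing is that a deterministic rule gives identical EVs identical schedules forever [1, Proposition 1]. That argument does not apply if a charger may read its own serial number. We ask whether DSC can then be replaced by a deterministic algorithm with the same information flow.

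Related work falls into two groups. The first designs randomized rules for simultaneous load balancing [1]–[4]. The second studies the limits of uncoupled dynamics, in which each player knows only its own preferences. Hart and Mas-Colell [5] show that one period of recall does not suffice to reach pure Nash equilibria in general games. Closest to our question, Jaggard, Lutz, Schapira and Wright [6, Theorem 16] show that, for every size of game, each deterministic uncoupled rule with one period of recall fails on some game from some initial state.

These impossibility results concern exact equilibria, and exactness dictates when a player must stay and when it must move. A charging algorithm needs only to approach the optimum. It may ignore some EVs, send others the wrong way, and use the tentative schedule as $N$ bits of storage. To our knowledge, no earlier lower bound covers such algorithms.

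We make three contributions, all for large $N$ and for algorithms with identifiers but without a clock or additional memory. First, every deterministic algorithm has a two-slot instance and an initial schedule from which its sub-optimality ratio never falls below a positive constant. This is tight up to the constant. Second, convergence from the empty schedule alone already forces a deterministic algorithm to have an equilibrium with gap $\Omega(N^{4/3}/\log N)$. Third, the first result needs both determinism and the adversarial initial schedule. If either is dropped, the ratio on these two-slot instances can be made to vanish.

Section II gives the model. Section III states the lower bounds, Section IV gives the algorithms, and Section V concludes. Proofs are in the appendix.

## II. Problem Formulation

We use the model of [1]. There are $T$ time slots and a non-EV demand $D\ge0$. The specification $S_n$ of EV $n$ consists of its plug-in time, deadline and charging length. It determines the set $\mathcal F_n$ of uninterrupted fixed-rate charging profiles open to that EV. The goal is to minimize

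$$L(r)=\Big\|D+\sum_n r_n\Big\|^2\quad\text{subject to } r_n\in\mathcal F_n,\ n\in[N].$$

With $L^*$ the optimal value, the sub-optimality gap is $G(r)=L(r)-L^*$ and the ratio is $R(r)=G(r)/L^*$.

### A. Information Flow Pattern

In iteration $k$, the transformer broadcasts a signal $d^k$ and all EVs update:

$$d^k=f(D,r_1^{k-1},\dots,r_N^{k-1}),\qquad r_n^k=g_n(d^k,S_n,r_n^{k-1})\in\mathcal F_n. \tag{1}$$

This is pattern F1–F2 of [1], except that each EV may have its own map $g_n$. The maps may depend on $N$ but not on $k$. Signal length and computation are unrestricted, so every EV may see the entire previous schedule.

**Definition 1:** *An algorithm of the form (1) is* deterministic *if $f$ and all $g_n$ are deterministic. It is a* one-coin *algorithm if its only randomness is one independent coin toss per iteration, of fixed bias, supplied to $f$.*

**Definition 2:** *A feasible profile is an* equilibrium *if the algorithm leaves it unchanged with probability 1. The algorithm* converges *from $r^0$ if it reaches an equilibrium with probability 1. The* cold start *is $r^0=0$. A* warm start *is any feasible $r^0$.*

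As in [1], an equilibrium need not be reachable from the cold start.

### B. Two-Slot Instances

A *two-slot instance* has $T=2$ and $D=0$, and every EV charges at unit rate for one slot. The EVs in a set $A$ can use only slot 2, and those in a disjoint set $B$ can use only slot 1. The remaining EVs form the set $F$ and are *flexible*.

We identify a profile with the set $X$ of EVs in slot 2. With $\Delta(X)=\big||X|-N/2\big|$,

$$L(X)=N^2/2+2\Delta(X)^2 .$$

When $\Delta=\Delta(X)>0$, call the fuller slot *heavy* and the other *light*. If the heavy slot contains exactly $j$ flexible EVs, then

$$2i(2\Delta-i)\le G(X)\le 4j\Delta\quad\text{for every integer } 0\le i\le\min\{j,\Delta\}. \tag{2}$$

The lower bound comes from moving $i$ of these EVs. The upper bound holds because every feasible $Y$ has $\Delta(Y)\ge\Delta-j$.

For a deterministic algorithm, let $\varphi(X)$ be the set of EVs that would choose slot 2 after profile $X$ if they were flexible. Let $W$ be the corresponding set after the cold start. By (1), neither depends on $A$ or $B$, and

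$$X^{k+1}=A\cup(\varphi(X^k)\cap F).$$

From the cold start, $X^1=A\cup(W\cap F)$. Conversely, any $\varphi$ and $W$ can be implemented by broadcasting them.

An EV is *held* at $X$ if $\varphi(X)$ assigns it to the slot it occupies in $X$. Let $H(X)$ be the set of held EVs in the heavy slot, and $K(X)$ the set of held EVs in the light slot.

## III. Lower Bounds

On two-slot instances, [1, Theorem 4] gives $G\le2N$, and hence $R\le4/N$, at every equilibrium of DSC. We compare deterministic algorithms with this guarantee.

### A. Warm Start

**Theorem 1:** *For all sufficiently large $N$ and every deterministic algorithm of the form (1), there are a two-slot instance and a warm start $r^0$ such that*

$$G(r^k)\ge N^2/2000\quad\text{and}\quad R(r^k)\ge10^{-3}\qquad\text{for all }k\ge0 .$$

*Proof:* See Appendix A. □

The theorem does not assume convergence, so returning the best iterate does not help. If the algorithm does converge from every warm start, then it has an equilibrium obeying the same bounds.

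The proof follows the algorithm's attempts to stop oscillating. At an unbalanced profile it must tell almost every EV in the heavy slot to move, since the EVs it holds might be the only flexible ones. To damp the resulting swing, it must gradually build up a group of EVs that move against the crowd. We show that, unless it creates other bad cycles, the groups it can sustain lie close to a short list of sets. One choice of inflexible EVs then spoils all of them.

**Remark 1:** Any warm start can arise from a cold start if specifications change once. Let all EVs be inflexible in the first iteration, and let some drivers then widen their charging windows.

A constant ratio is achievable for every horizon, by running the online greedy rule of Awerbuch et al. [7] in the order of the identifiers.

**Proposition 1:** *There is a deterministic algorithm of the form (1) that, on every instance with $D\ge0$ and from every start, reaches within $N$ iterations an equilibrium with $R\le2+2\sqrt2$.*

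*Proof:* See Appendix B. □

The best ratio that a deterministic algorithm can guarantee from all warm starts is therefore $\Theta(1)$.

### B. Cold Start

Algorithm DSC is stated with $r^0=0$. Its two main guarantees, convergence from there and a small gap at every equilibrium, are also out of reach for deterministic algorithms.

**Theorem 2:** *There is a constant $c>0$ such that the following holds for all sufficiently large $N$. Suppose a deterministic algorithm of the form (1) converges from the cold start on every two-slot instance.*

*(a) On some two-slot instance it has an equilibrium with $G\ge cN^{4/3}/\ln N$.*

*(b) If, in addition, every optimal profile of every two-slot instance is an equilibrium, then on some two-slot instance it has an equilibrium with $G\ge N^2/60$.*

*Proof:* See Appendices C and D. □

DSC has the additional property in (b) [1, Lemma 2]. That part is elementary, because the property forbids moves into the heavy slot. Part (a) places no restriction on the moves.

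**Remark 2:** The gap bounds in Theorems 1 and 2 hold for any common charging length $\lambda$ and any $T>\lambda$. Allow starts only in slots 1 and 2. This adds the constant $(\lambda-1)N^2$ to $L$ and changes nothing else. The bound for DSC becomes $2\lambda N$.

**Remark 3:** The absence of a clock is essential. With an iteration counter, EVs can respond in turn, which [1] treats as a different information flow pattern.

## IV. Algorithms

We now show that one coin, or the cold start, is enough to escape Theorem 1 on two-slot instances. The transformer records coarse information about the current profile in its choice of held EVs. After an overshoot, it reads this record to locate EVs that moved. Inflexible EVs can imitate records, so we need a code that limits the number of imitations.

The construction borrows from coding for memories with stuck cells [8]. Comparing counts to locate a differing coordinate is a standard device for Karchmer–Wigderson games [9].

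For $N\ge3$, set

$$b=\lceil (N/\ln N)^{3/5}\rceil,\quad \gamma=(b+2)\ln(N+1),\quad \Lambda=\lceil N/\gamma\rceil,\quad w=\Lambda\lceil N/b\rceil .$$

Partition $[N]$ into $b$ blocks of size at most $\lceil N/b\rceil$. The *count vector* $v(Z)$ of a set $Z\subseteq[N]$ lists how many members $Z$ has in each block. Write $|v|$ for the sum of the entries of $v$.

**Lemma 1:** *To each count vector $v$ with $|v|>N/2$ one can assign a family $\mathcal C(v)$ of subsets of $[N]$, called words, each of size at most $u(v)=\lceil 2\gamma N/(|v|-N/2)\rceil$, such that*

*(i) every $Z$ with $|Z|>N/2$ contains a word of $\mathcal C(v(Z))$;*

*(ii) every $Z$ with $|Z|\le N/2$ contains words from at most $\Lambda$ of the families.*

*Proof:* See Appendix E. □

**One-Coin Charging (OCC) Algorithm:** From the cold start, flexible EVs choose slot 1. At a profile with $\Delta\le w$, every EV is held. Otherwise, let $Z$ and $\bar Z$ be the sets of EVs in the heavy and light slots. The transformer takes a coarse step with probability $p$, and a fine step otherwise.

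1) *Coarse step.* Choose, by a fixed rule, a word of $\mathcal C(v(Z))$ contained in $Z$. Tell all other EVs of $Z$ to switch slots.

2) *Fine step.* For every $v$ such that $\bar Z$ contains a word of $\mathcal C(v)$, select the first block $i$ with $v_i>v_i(\bar Z)$. Such a block exists because $|v|>|\bar Z|$. Tell the EVs of $Z$ in the selected blocks to switch slots.

An EV switches if and only if it is flexible and is told to switch.

**Theorem 3:** *On two-slot instances, the following hold.*

*(a) For any $0<p<1$, Algorithm OCC converges from the cold start and from every warm start. All its equilibria have $G=O(N^{8/5}\log^{2/5}N)$, and hence $R=O((\log N/N)^{2/5})$. For $p=1/N$, it reaches an equilibrium in at most $2N^2$ iterations in expectation.*

*(b) Consider the deterministic variant that takes coarse steps when slot 1 is heavy and fine steps when slot 2 is heavy. From the cold start, it reaches within $N+1$ iterations an equilibrium obeying the same bounds on $G$ and $R$.*

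*Proof:* See Appendix F. □

The code is obtained by the probabilistic method, and we make no claim that these algorithms are computationally efficient. The table collects the bounds for two-slot instances.

| Algorithms | Must converge from | Gap measured at | Best worst-case gap |
|---|---|---|---|
| stochastic (DSC [1]) | every start | all equilibria | $O(N)$ |
| one-coin | every start | all equilibria | $O(N^{8/5}\log^{2/5}N)$ |
| deterministic | every start | all equilibria | $\Theta(N^2)$ |
| deterministic | cold start | all equilibria | $\Omega(N^{4/3}/\log N)$ |
| deterministic | cold start | equilibrium reached | $O(N^{8/5}\log^{2/5}N)$ |

## V. Conclusions

Randomization in the protocol of [1] does more than break symmetry. Within the same memoryless information flow, no deterministic algorithm with identifiers has a vanishing sub-optimality ratio from all initial schedules. Nor can one combine convergence from the cold start with gap $O(N)$ at every equilibrium. On the two-slot instances that prove this, one shared coin toss per iteration restores a vanishing ratio.

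We have not determined the optimal exponents in the one-coin and cold-start rows of the table. It is also open whether Theorem 3 extends to longer horizons.

## Appendix

### A. Proof of Theorem 1

Let $u=\lceil0.0015N\rceil$ and $m=\lfloor N/5\rfloor$. Throughout, $N$ is large; in particular $u\le0.002N$.

Call a feasible profile $X$ *bad* for an instance if $\Delta(X)\ge0.09N$ and its heavy slot contains at least $u$ flexible EVs. For a bad profile, put $\delta=\Delta(X)/N\in[0.09,0.5]$. By (2),

$$G(X)\ge0.003(2\delta-0.002)N^2\ge0.0059\,\delta N^2>N^2/2000 .$$

Also,

$$R(X)\ge\frac{G(X)}{L(X)}\ge\frac{0.0059\,\delta}{0.5+2\delta^2}>10^{-3},$$

since the last fraction increases on $[0,0.5]$ and exceeds $10^{-3}$ at $\delta=0.09$.

It therefore suffices to find a run, from some warm start of some instance, that consists only of bad profiles. Suppose that there is none.

**Step 1:** *If $\Delta(X)\ge0.09N$, then $|H(X)|<u$.*

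Make the EVs of $H(X)$ flexible, and restrict every other EV to its slot in $X$. In this instance $X$ is an equilibrium. It would be bad if $|H(X)|\ge u$.

**Step 2:** *If $|X|=|Y|\le m$, $H(X)=H(Y)$ and $K(X)=K(Y)$, then $|X\setminus Y|<u$.*

This is an approximate form of the non-clashing condition in machine teaching [10]. In both profiles slot 1 is heavy and $\Delta\ge0.3N$. The common set $K(X)$ lies in $X\cap Y$, and the common set $H(X)$ is disjoint from $X\cup Y$. So no EV of the symmetric difference $X\triangle Y$ is held at either profile.

Make exactly the EVs of $X\triangle Y$ flexible, and restrict every other EV to its common slot. The run from $X$ is then $X,Y,X,Y,\dots$. Each of these profiles has $|X\setminus Y|=|Y\setminus X|$ flexible EVs in slot 1. Both would be bad if this number were at least $u$.

**Step 3:** *Call $X$ special if $m-2u<|X|\le m$ and $|K(X)|<2u$. Some set $B$ with $|B|\le0.205N$ meets every special set.*

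Group the special sets by the triple $(|X|,H(X),K(X))$, and choose one representative from each group. Let $h(x)=-x\ln x-(1-x)\ln(1-x)$. For $x\le1/2$, at most $e^{Nh(x)}$ subsets of $[N]$ have size at most $xN$. By Step 1, the number of groups is at most

$$2u\,e^{Nh(u/N)+Nh(2u/N)}\le e^{0.032N},$$

because $h(0.0015)+h(0.003)<0.0317$.

Put each EV in $B$ independently with probability $1/5$. For a representative $X$, Markov's inequality gives

$$\Pr\{|B\cap X|<u\}\le32^u\,E\big(32^{-|B\cap X|}\big)=32^u\Big(\frac{129}{160}\Big)^{|X|}\le e^{-0.037N}.$$

Here we used $|X|\ge0.197N-3$ and $0.197\ln(160/129)-0.0015\ln32>0.0372$.

By a union bound and the law of large numbers, some $B$ of size at most $0.205N$ contains at least $u$ members of every representative. By Step 2, a special set omits fewer than $u$ members of its representative. Hence it meets $B$.

**Step 4:** *In the instance with this $B$ and with $A=\emptyset$, the run from $X^0=\emptyset$ consists only of bad profiles.*

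Here $|F|\ge0.795N$. Let $X\subseteq F$ satisfy $|X|\le m$, and let $X'$ and $X''$ be the next two profiles. The profile $X$ is bad, since slot 1 contains at least $0.595N$ flexible EVs.

The flexible EVs in slot 1 after one step are

$$F\setminus X'=(X\setminus K(X))\cup(H(X)\cap F).$$

By Step 1, $|F\setminus X'|\le|X|-|K(X)|+u$. Hence $|X'|\ge0.593N$. All members of $X'$ are flexible, so $X'$ is bad, with slot 2 heavy.

Next, $X''\subseteq(F\setminus X')\cup H(X')$. Applying Step 1 to $X'$ gives

$$|X''|\le|X|-|K(X)|+2u .$$

If $|X|\le m-2u$, this is at most $m$. Otherwise, note that $X$ is disjoint from $B$ and so is not special. Then $|K(X)|\ge2u$, and again $|X''|\le m$.

By induction, every profile of the run is bad. This contradicts our supposition. □

### B. Proof of Proposition 1

The transformer broadcasts $D$ and $r^{k-1}$. EV $n$ chooses the earliest-starting $r_n\in\mathcal F_n$ that minimizes $\|D+\sum_{i<n}r_i^{k-1}+r_n\|$. By induction on $n$, its choice is constant from iteration $n$ on. Let $r$ be the resulting equilibrium and $r^*$ an optimal profile.

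The rest is the argument of [7]. Put $y_n=D+\sum_{i\le n}r_i$. All vectors are nonnegative, so

$$\|y_n\|^2-\|y_{n-1}\|^2\le2\langle y_{n-1},r_n^*\rangle+\|r_n^*\|^2\le2\langle y_N,r_n^*\rangle+\|r_n^*\|^2 .$$

Sum over $n$. Using $\|D\|^2+\sum_n\|r_n^*\|^2\le L^*$ and the Cauchy–Schwarz inequality, we get $L(r)\le L^*+2\sqrt{L(r)L^*}$. Hence $L(r)\le(1+\sqrt2)^2L^*$. □

### C. A Lemma on Pairs of Set Maps

We use the following form of a theorem of Frankston, Kahn, Narayanan and Park [11, Theorems 1.1 and 1.6].

**Spread theorem:** *There is an absolute constant $\kappa\ge1$ with the following property. Let $\ell\ge2$, and let $\mathbf S$ be a random subset of a finite set $E$ with $|\mathbf S|\le\ell$. Suppose $\Pr\{J\subseteq\mathbf S\}\le q^{|J|}$ for all $J\subseteq E$. Form $\Gamma$ by including each element of $E$ independently with probability $\min\{1,\kappa q\ln\ell\}$. Then, with probability at least $1/2$, $\Gamma$ contains a set in the support of $\mathbf S$.*

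**Lemma 2:** *Let $\Omega\subseteq[N]$, let $u\ge1$ be an integer, and let $\ell=\lceil u\log_2(N+1)\rceil+1$ and $m\ge1430\,\kappa u\ell^2\ln\ell$. Suppose each of the maps $\alpha$ and $\beta$ sends every $S\subseteq\Omega$ with $|S|\le m$ to a subset of $\Omega\setminus S$ of size at most $u$. Then there are disjoint $A,B\subseteq\Omega$, each of size at most $m$, with*

$$\alpha(A)\subseteq B\quad\text{and}\quad\beta(B)\subseteq A. \tag{3}$$

The proof repeatedly fixes elements so as to shrink the set of possible values of $\alpha$, in the spirit of the lower bound for bounded time-stamps [12]. The passage to a spread distribution is the standard one used for sunflowers [13].

*Proof:* Suppose no such pair exists. For disjoint $P,Q\subseteq\Omega$ of size at most $m$, let

$$\mathcal U(P,Q)=\{\alpha(A): P\subseteq A\subseteq\Omega\setminus Q,\ |A|\le m\}.$$

This family contains $\alpha(P)$, all its members are disjoint from $P$, and it can only shrink when $P$ and $Q$ grow. The number of subsets of $\Omega$ of size at most $u$ is at most $(N+1)^u\le2^{\ell-1}$. Put $s=130\,\kappa u\ell\ln\ell$.

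*Claim.* If $|P|,|Q|\le m-s$, there are disjoint $P'\supseteq P$ and $Q'\supseteq Q$, each larger by at most $s$, with $|\mathcal U(P',Q')|\le\frac{15}{16}|\mathcal U(P,Q)|$.

Since $m\ge11\ell s$, the claim can be applied $11\ell$ times starting from $P=Q=\emptyset$. As $(15/16)^{11}<1/2$, the resulting family is empty, which is a contradiction. It remains to prove the claim.

*Fixing a value of $\beta$.* Write $\mathcal U=\mathcal U(P,Q)$ and $M=|\mathcal U|$. For $t\in\mathcal U^\ell$, let $B(t)=Q\cup t_1\cup\dots\cup t_\ell$. This set has size at most $m$. By pigeonhole, there are a set $V$ and a family $\mathcal T\subseteq\mathcal U^\ell$ such that

$$|\mathcal T|\ge2^{-(\ell-1)}M^\ell,\qquad\beta(B(t))=V\ \text{ for all }t\in\mathcal T .$$

In particular, $V$ is disjoint from $Q$ and from every entry of every tuple in $\mathcal T$.

*Passing to a spread distribution.* Choose a largest $I\subseteq[\ell]$ for which there is $a\in\mathcal U^I$ such that at least a fraction $(2/M)^{|I|}$ of the tuples in $\mathcal T$ have $t_I=a$. The empty set qualifies. This fraction is always at most $2^{\ell-1}M^{-|I|}$, so $|I|<\ell$.

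Let $\mu$ be the uniform distribution on $\{t\in\mathcal T:t_I=a\}$. By maximality of $I$,

$$\mu\{t_J=a'\}\le(2/M)^{|J|}\quad\text{for all }J\subseteq[\ell]\setminus I,\ a'\in\mathcal U^J. \tag{4}$$

Fix $j\in[\ell]\setminus I$ and put $I'=[\ell]\setminus(I\cup\{j\})$. Call $U\in\mathcal U$ *frequent* if $\mu\{t_j=U\}\ge1/(2M)$. The frequent sets have total probability at least $1/2$, and each has probability at most $2/M$. So there are at least $M/4$ of them.

For frequent $U$ and nonempty $J\subseteq I'$, (4) gives

$$\mu\{t_J=a'\mid t_j=U\}\le4(2/M)^{|J|}\le(8/M)^{|J|}.$$

Thus, conditioned on $t_j=U$, the random subset $\{(i,t_i):i\in I'\}$ of $I'\times\mathcal U$ satisfies the hypothesis of the spread theorem with $q=8/M$.

*Sampling.* Form $\Gamma\subseteq I'\times\mathcal U$ by including each element independently with probability $\min\{1,8\kappa\ln\ell/M\}$. Say that $\Gamma$ *captures* $U$ if some $t\in\mathcal T$ has $t_I=a$, $t_j=U$, and $(i,t_i)\in\Gamma$ for all $i\in I'$.

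Each frequent set is captured with probability at least $1/2$, so the expected number captured is at least $M/8$. By Markov's inequality, $|\Gamma|>128\,\kappa\ell\ln\ell$ has probability at most $1/16$. This event contributes at most $M/16$ to the expectation. We can therefore fix $\Gamma$ with $|\Gamma|\le128\,\kappa\ell\ln\ell$ that captures at least $M/16$ sets.

*Removing the captured sets.* Define

$$P'=P\cup V,\qquad Q'=Q\cup\bigcup_{i\in I}a_i\ \cup\bigcup_{(i,U')\in\Gamma,\ U'\cap V=\emptyset}U' .$$

These sets are disjoint, and each has grown by at most $u(\ell+|\Gamma|)\le s$.

Let $U$ be captured through the tuple $t$. All entries of $t$ avoid $V$, so $B(t)\subseteq Q'\cup U$. Suppose $U\in\mathcal U(P',Q')$, say $U=\alpha(A)$ with $P'\subseteq A\subseteq\Omega\setminus Q'$ and $|A|\le m$. Then $A$ avoids both $Q'$ and $U$, so it is disjoint from $B(t)$. Moreover,

$$\alpha(A)=U\subseteq B(t),\qquad\beta(B(t))=V\subseteq A .$$

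This is a pair satisfying (3), contrary to our supposition. Hence no captured set belongs to $\mathcal U(P',Q')$, which proves the claim. □

### D. Proof of Theorem 2

Exchanging the names of the slots if necessary, assume $|W|\le N/2$. Choose $\Omega\subseteq[N]\setminus W$ of size $\lceil N/2\rceil$. Split the other EVs into sets $E_1$ and $E_2$, each of size at most $N/4+1$.

Let $m=\lfloor N/10\rfloor$. Consider any profile with $E_1$ in slot 1 and $E_2$ in slot 2. If a slot contains at most $m$ members of $\Omega$, then it contains at most $0.4N$ EVs. That slot is therefore light, and $\Delta\ge N/10$.

For a suitable integer $u\le m$, we will refute the statement

$$|H(X)|\le u\quad\text{whenever }\Delta(X)\ge N/10. \tag{5}$$

A profile $X$ violating (5) is an equilibrium of the instance in which $H(X)$ is flexible and every other EV is restricted to its slot in $X$. By (2), its gap is at least $2u\Delta(X)\ge uN/5$.

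*(a)* Take $u=\lfloor c_1N^{1/3}/\ln N\rfloor$ for a small constant $c_1>0$. For large $N$, the number $\ell$ in Lemma 2 is at most $2c_1N^{1/3}$. Hence $u\ell^2\ln\ell\le4c_1^3N$, and the hypothesis on $m$ holds if $c_1$ is small enough.

Assume (5). For $A,B\subseteq\Omega$ of size at most $m$, define

$$Y_A=E_2\cup A,\qquad X_B=E_2\cup(\Omega\setminus B),$$

$$\alpha(A)=H(Y_A)\cap\Omega,\qquad\beta(B)=H(X_B)\cap\Omega .$$

Slot 1 is heavy in $Y_A$ and slot 2 is heavy in $X_B$. So $\alpha(A)$ avoids $A$, $\beta(B)$ avoids $B$, and both have size at most $u$. Lemma 2 provides disjoint $A$ and $B$ satisfying (3).

Restrict $E_2\cup A$ to slot 2 and $E_1\cup B$ to slot 1, so that $F=\Omega\setminus(A\cup B)$. Since $F\cap W=\emptyset$, the cold start leads to $Y_A$. There, every flexible EV is in the heavy slot, and none is held because $\alpha(A)\subseteq B$. The next profile is therefore $X_B$. In the same way, $\beta(B)\subseteq A$ shows that $X_B$ is followed by $Y_A$.

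The run alternates forever between two distinct profiles, contradicting convergence. So (5) fails, and some equilibrium has gap at least $uN/5=\Omega(N^{4/3}/\ln N)$.

*(b)* Any profile with $\Delta>0$ is optimal in the instance where exactly its light-slot EVs are flexible and the others are restricted to the heavy slot. By hypothesis it is an equilibrium there. Hence the algorithm always holds every EV in the light slot.

Take $u=m$ and assume (5). Restrict $E_1$ to slot 1 and $E_2$ to slot 2, and let $F=\Omega$. After the cold start, slot 2 contains no flexible EV. Whenever one slot contains at most $m$ flexible EVs, it is light and they stay in it. By (5), the other slot then contains at most $m$ flexible EVs in the next iteration.

The heavy slot thus alternates forever, again contradicting convergence. So some equilibrium has gap at least $mN/5\ge N^2/60$. □

### E. Proof of Lemma 1

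For each $v$, write $z=|v|$ and $u=u(v)$. Draw $\lceil N(N/z)^u\rceil$ words for $\mathcal C(v)$. Each word is the set of values of $u$ uniform samples from $[N]$, and all samples are independent.

Suppose $|Z|=z>N/2$. Each word drawn for $v(Z)$ lies in $Z$ with probability $(z/N)^u$. So (i) fails for $Z$ with probability at most $e^{-N}$.

Suppose $|Z|\le N/2$. The expected number of words drawn for a given $v$ that lie in $Z$ is at most

$$2N\Big(\frac N{2z}\Big)^u\le2N\exp\Big(-\frac{u(z-N/2)}N\Big)\le2Ne^{-2\gamma}.$$

There are at most $(N+1)^b$ count vectors, so the expected total is at most $e^{-\gamma}$. By independence and a union bound over sets of $\Lambda$ words, $Z$ contains $\Lambda$ or more words with probability at most $e^{-\gamma\Lambda}\le e^{-N}$.

Since $2^Ne^{-N}<1$, some outcome satisfies (i) and (ii) for all $Z$. □

### F. Proof of Theorem 3

Call a profile *settled* if $\Delta\le w$. Settled profiles are equilibria. A step *overshoots* if it produces an unsettled profile in which the other slot is heavy. We use three facts.

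*Fact 1. A step that changes the profile either overshoots, settles it, or lowers $\Delta$ by at least 1 with the same slot heavy. A fine step never changes which slot is heavy.*

Both steps move EVs only out of the heavy slot. By Lemma 1(ii), a fine step moves at most $\Lambda\lceil N/b\rceil=w<\Delta$ of them.

*Fact 2. After an overshoot, at most $N/2$ consecutive fine steps settle the profile.*

Let $\sigma$ be the slot that was heavy before the overshoot, and let $Z_0$ be the set of EVs it contained. The coarse step left a word of $\mathcal C(v(Z_0))$ in $\sigma$. During the following fine steps $\sigma$ is light, so the word stays there.

Each fine step therefore selects a block that has fewer EVs in $\sigma$ than it has members of $Z_0$. Some member of $Z_0$ in that block is now in the other slot. That EV is flexible, and the step moves it back. So $\Delta$ drops by at least 1 in every step until the profile is settled.

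*Fact 3. A profile that is settled, or is unchanged by the coarse step, has $G=O(N^{8/5}\log^{2/5}N)$.*

In the first case, $G\le2w^2$. In the second, all flexible EVs of the heavy slot lie in the chosen word, so (2) gives

$$G\le4\Delta\lceil2\gamma N/\Delta\rceil\le8\gamma N+2N .$$

Our parameters satisfy $\gamma=\Theta(N^{3/5}\log^{2/5}N)$ and $w=O(N^{4/5}\log^{1/5}N)$, which proves the fact. The bound on $R$ follows from $L^*\ge N^2/2$.

*(a)* An equilibrium of OCC is settled or is unchanged by both steps, so Fact 3 applies to it.

Divide a run from a feasible profile into phases, each ending at an overshoot or on reaching an equilibrium. By Fact 1, a phase contains at most $N/2$ changes of profile. Outside equilibrium, each iteration changes the profile with probability at least $\min\{p,1-p\}$. Hence every phase ends almost surely.

By Fact 2, each phase after the first ends in equilibrium with conditional probability at least $(1-p)^{N/2}$. This proves almost sure convergence.

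For $p=1/N$, that probability is at least $1/2$, so the expected number of phases is at most 3. Each phase has conditional expected length at most $N^2/2$. Allowing one more iteration for a cold start, the expected total is at most $3N^2/2+1\le2N^2$.

*(b)* After the first iteration, all flexible EVs are in slot 1. If this profile is settled, we are done. If slot 2 is heavy, then it contains no flexible EV, and the profile is an optimal equilibrium.

Otherwise the algorithm takes coarse steps. By Fact 1, within $N/2$ steps it settles, reaches a profile unchanged by the coarse step, or overshoots. After an overshoot it takes only fine steps, and by Fact 2 it settles within $N/2$ more. In each of these cases, Fact 3 bounds the gap of the equilibrium reached. □
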